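# How Much Redundancy Makes a Neural Network Immune to Communication Error? A Square-Root Law for the Decoder-Free Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated learning (FL) could dispense with channel decoders at the clients if the transmitted neural network absorbed the errors by itself. This paper determines the cost. Suppose that each weight is independently replaced by an arbitrary value with probability $\delta$. For small $\delta$, every wide fully connected ReLU network with $d$ parameters can be rewritten with $(1+O(\sqrt\delta))d$ weights, all exposed to errors, so that each output is exactly correct on all inputs with probability $1-O(\delta)$. For real weights, a converse over all architectures shows that an overhead of $(2-o(1))\sqrt\delta$ is necessary. As a consequence, FL can reproduce its error-free trajectory at an overhead of order $\sqrt\delta$ on a decoder-free downlink, against order $\delta$ on a decoded uplink. For quantized networks, every bit error rate (BER) below $1/2$ can be tolerated at a size within a constant factor of the Shannon limit.

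## I. Introduction

FL trains a deep neural network (DNN) by passing it repeatedly between a server and its clients [1]. On wireless links, keeping these transmissions free of errors costs transmit power and decoding effort. Qu, Song, Tsui and Mao [2] proposed to rely on the DNN's own error tolerance, and found the downlink to be the more fragile link. Their convergence bound has a term proportional to $d\cdot\mathrm{BER}\cdot\mathrm{range}^2$, which grows with the model and does not vanish with further training.

Earlier work bounds the damage that faults do to a given network [3], [4], or protects it with codes and a separate correction procedure [5]–[7]. When the correcting components are also unreliable, von Neumann's method increases the size by a logarithmic factor [8], [9]. Zlokapa et al. [10] adapt it to neural networks at a polylogarithmic factor. Constant factors are known for linear maps over $\mathbb F_2$, by Pippenger [9] and by Yang, Grover and Kar [11], whose embedded noisy decoders are the closest precedent for our construction. Uhlig [12] obtained a factor near one for almost all Boolean functions, whose circuits have exponential size.

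To our knowledge, these results leave open whether a DNN can tolerate a constant error rate with a size factor near one, and what the least possible overhead is. Our contributions are the following.

1) We rewrite wide fully connected networks of any depth with overhead $O(\sqrt\delta)$. Errors are corrected by ordinary neurons whose weights cross the same channel.

2) We prove a matching converse for all ReLU architectures and all encodings, together with a tradeoff between extra weights and the number of neurons.

3) We derive the resulting difference between uplink and downlink tolerance in FL, and treat quantized networks at every BER below $1/2$.

Section II gives the model and Section III the results. Section IV discusses their scope, and Section V concludes. The theorems are proved in the Appendix. Logarithms are to base 2, and $y_+=\max(y,0)$.

## II. System Model

### A. Federated Learning

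A server and $n$ clients train a fully connected ReLU network $\Phi(\theta,x)$ with a linear last layer. It has parameters $\theta\in\mathbb R^d$, including biases, and $\nu$ neurons, including inputs. We assume $d\ge4$. A sequence of such networks is *wide* if $d\to\infty$ and $\nu\le d^{0.99}$.

In each of $K$ rounds, the server broadcasts $\theta$. Each client computes an update from the function $(\Delta\theta,x)\mapsto\Phi(\theta+\Delta\theta,x)$ and its own data, for example by stochastic gradient steps from $\Delta\theta=0$. The server adds a weighted average of the updates to $\theta$.

### B. Federated Learning with Communication Error

The server may send a different network that computes the same function. A *network* is a directed acyclic multigraph whose sources are the inputs and the constant 1. Every other node takes a weighted sum over its incoming edges and applies the identity or ReLU, in exact arithmetic. The number $N$ of edges counts both the transmitted weights and the multiplications in one evaluation.

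The architecture is fixed in advance and does not depend on $\theta$. The server sends the weights $\mathrm{Enc}(\theta)\in\mathbb R^N$. The *overhead* is $N/d-1$.

Each edge is *hit* independently with probability $\delta$. Let $Z$ be the set of hit edges. The received weights $w'$ agree with $\mathrm{Enc}(\theta)$ outside $Z$ and are arbitrary on $Z$. This covers independent bit errors in any $b$-bit format whose words represent real numbers, with

$$\delta=1-(1-\mathrm{BER})^b\le b\cdot\mathrm{BER}.$$

The client does not know $Z$ and runs the network as received.

Given $Z$, a node assigned to output $i$ is *exact* if its value equals $\Phi_i(\theta,x)$ for every $\theta$, every $x$ and every such $w'$.

## III. Error Tolerance: Uplink vs. Downlink

### A. Intuitive Analysis

A neuron with $g$ inputs has a hit weight with probability about $g\delta$. Its whole sum is then lost, including the contribution of the intact weights. Replacing the lost sums costs a fraction $g\delta$ of the network.

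We can lower $g$ by cutting long sums into pieces, but each piece needs an edge to carry its result. This costs a fraction $1/g$. The total $g\delta+1/g$ is smallest at $g=\delta^{-1/2}$, where it equals $2\sqrt\delta$. A similar balance governs interactive channel coding [13].

To attain this order, we must spend only a constant number of noisy neurons on each piece, and still keep errors from accumulating across width and depth.

### B. Theoretical Analysis

**Theorem 1 (Achievability).** *There are absolute constants $\delta_0,C>0$ with the following property. For $0<\delta\le\delta_0$ and every architecture $\Phi$, there is a network with an affine encoding and*

$$N\le(1+C\sqrt\delta)\,d+\nu\,2^{C_\delta(\log\log d)^2},\tag{1}$$

*where $C_\delta$ depends only on $\delta$. It has $O(\log d)$ output nodes for each output of $\Phi$, and:*

*(a) each output node is exact with probability at least $1-C\delta$;*

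*(b) with probability at least $1-d^{-10}$, every output has a strict majority of exact nodes.*

*Suppose that the parameters lie in a fixed-point format $\{j\alpha:j\in\mathbb Z,\ |j|\le Q\}$ that contains 1. Then all transmitted weights can be kept in this format, with $C\sqrt\delta\log^3(1/\delta)$ in place of $C\sqrt\delta$ in (1). This encoding need not be affine.*

*Proof.* See Appendix A.

For wide networks, the last term of (1) is $o(d)$. The order $\delta$ in (a) is unavoidable, because an output node's own weights can be hit.

The converse needs only one linear layer, random inputs and random error values.

**Theorem 2 (Converse).** *Fix $0<\delta<1$, $0\le\varepsilon<1$, and an architecture with $m$ inputs, $m$ output nodes, $N$ edges and $U$ non-source nodes. Let $x$ be standard Gaussian, and add independent standard Gaussian noise to each hit weight. Suppose that, for every $W$ in some nonempty open subset of $\mathbb R^{m\times m}$, there are weights for which the expected fraction of outputs $i$ that differ from $(Wx)_i$ is at most $\varepsilon$. Put $d'=(1-\varepsilon)m^2$. Then*

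$$N\ge e^{2\sqrt\delta}\,(d'-m),\tag{2}$$

$$\frac1N+\frac\delta U\le\frac1{d'}.\tag{3}$$

*Inequality (3) holds even if the architecture has additional error-free edges, not counted in $N$, whose weights do not depend on $W$.*

*Proof.* See Appendix B.

**Remark 1 (The square-root law).** Let $\omega(\delta)$ be the infimum of the asymptotic overheads at which guarantee (a) can be met for all wide networks. Guarantee (a) implies the hypothesis of Theorem 2 with $\varepsilon=C\delta$. Hence

$$2\sqrt\delta-O(\delta)\le\omega(\delta)\le C\sqrt\delta.\tag{4}$$

The model dimension, the depth and the range of the parameters do not enter (4).

**Remark 2 (Bandwidth against effort).** Inequality (3) gives $(N-d')U\ge\delta d'^2$, so saving transmitted weights requires more neurons. It also gives $U\ge\delta d'$, however many weights are sent. A layer that originally has $m$ neurons needs $\Omega(\delta m^2)$ of them to be exact.

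**Corollary 1 (Error-free training).** *Let the downlink and uplink hit probabilities be $\delta_{\rm dn}\le\delta_0$ and $\delta_{\rm up}\le1/24$. Real-valued FL can be run with the downlink size (1) and $(1+24\delta_{\rm up})d+O(\log d)$ uplink numbers per client and round, so that all $K$ global models equal those of error-free FL with probability at least $1-2nKd^{-10}$. No client decodes the weights.*

*Proof.* Write $\mathrm{Enc}(\theta)=E\theta+c$. A client evaluates the network at $w'+E\Delta\theta$, and its loss function uses the median of the nodes of each output. These weights agree with $\mathrm{Enc}(\theta+\Delta\theta)$ outside $Z$. On the event in (b), the client therefore has exactly the function $\Phi(\theta+\Delta\theta,x)$, and it computes the error-free update.

It sends this update in a real Reed–Solomon code of length $d+2s$, with $s=\lceil12\delta_{\rm up}d+10\log d\rceil$. The server can correct $s$ errors. Since $s$ is at least six times the expected number of hits, Chernoff's bound gives a failure probability of at most $2^{-s}\le d^{-10}$. A union bound over clients and rounds finishes the proof. ∎

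**Remark 3 (Comparing the two links).** A linear uplink code needs overhead $\Omega(\delta_{\rm up})$, since at least $d$ symbols must arrive intact. Together with (4), this shows that at equal small overhead the tolerable error rates satisfy

$$\delta_{\rm dn}=\Theta(\delta_{\rm up}^2).$$

The gap in [2] comes from averaging and from parameter ranges. This gap comes from which receiver has a decoder.

For the last result, call $\Phi$ *quantized* if its weights are $b$-bit sign–magnitude integers, its inputs lie in $\{0,\dots,2^b-1\}$, and each neuron applies a fixed nondecreasing map into this set. A rounded and clipped ReLU is an example.

**Theorem 3 (Every BER below one half).** *Fix $b\ge2$. Let every transmitted bit be flipped independently with probability $p<1/2$. For every quantized architecture there is a ReLU network with*

$$N\le\frac{C_b}{(1-2p)^2}\Big(d+\nu\,2^{C_b(\log\log d)^2}\Big)$$

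*weights in the same format such that, for each $\theta$, the received network computes $\Phi(\theta,\cdot)$ on all inputs with probability at least $1-d^{-10}$. Inputs are supplied as bits, and each output bit is read as zero or nonzero. For wide networks, the order $d/(1-2p)^2$ is optimal in the worst case.*

*Proof.* See Appendix C.

## IV. Discussions

The results are asymptotic, and no experiments are reported. The proof gives a very large $C$ and a very small $\delta_0$. The rewritten network is deeper than the original and has sparse and skip connections.

Theorem 1(a) and Theorem 3 use no error-free weight. Corollary 1 also lets the client apply the fixed linear map $E$ and take a median of $O(\log d)$ numbers for each output.

The converse concerns real weights and exact computation. For a fixed word length and small $\delta$, we prove the upper bound $O(\sqrt\delta\log^3(1/\delta))$ but no matching lower bound.

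## V. Conclusion

A wide ReLU network can serve as its own channel code, with a rate that tends to one as the error probability vanishes. For real weights the optimal overhead is $\Theta(\sqrt\delta)$, whereas a linear code with a separate decoder needs $\Theta(\delta)$. This quantifies what FL pays for removing the decoder from its clients.

## Appendix

### A. Proof of Theorem 1

We compute a small matrix–vector product reliably at low overhead, and then merge copies of it into larger ones. Each merge needs more reliable gates, but far fewer of them per weight. The lemmas are proved in Appendix D.

**Protected gates.** A *gate* is a node with at most two incoming edges, and a *circuit* is a network of gates. A linear form in $r$ variables takes at most $r$ gates. We have $\max(y,z)=y+(z-y)_+$ and $\min(y,z)=z-(z-y)_+$. Thus absolute values take $O(1)$ gates and the median of $r$ numbers, for odd $r$, takes $O(r^2)$ gates, all with weights $\pm1$. Let $a\ge2$ be one more than the number of gates in two medians of three, and put $A=3a$.

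We use the median form of von Neumann's recursion, as in [10].

- A *0-bundle* is a node. A *$(k+1)$-bundle* is a triple of $k$-bundles, and its value is the median of their values. Repeating a bundle three times raises its level at no cost.
- A *0-gate* is a gate. It is *faulty* if one of its edges is hit.
- A *$(k+1)$-gate* consists of three disjoint copies of a circuit of $k$-gates, which takes the median of each input triple and then applies the intended gate. It is faulty if at least two copies contain a faulty $k$-gate.
- The inputs of a layer are held in bundles of a top level $k^*$. A *tap* lowers such a bundle to level $k$ by successive medians of three, built from gates of levels $k^*-1,\dots,k$. It is faulty if one of these gates is faulty.

Put $h=\lfloor(6a^2\delta)^{-1/2}\rfloor=\Theta(\delta^{-1/2})$. By the choice of $\delta_0$, we may assume that $h$ exceeds any required absolute constant.

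**Lemma 1.** *A $k$-gate has at most $2A^k$ edges, and a tap has $O(A^{k^*})$. If not faulty, each returns the intended function of the values of its input bundles. A $k$-gate together with two taps to level $k$ contains a fault with probability at most $h^{-2^{k+1}}$. For one edge together with a tap to level 0, the bound is $h^{-2}$.*

**Correctors.** The next lemma concerns circuits without faults. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Define

$$\varphi_i(s_0,s_1)=\big(s_0-|s_1-is_0|\big)_+-\big(-s_0-|s_1-is_0|\big)_+,$$

which takes $O(1)$ gates.

**Lemma 2.**

*(a) If $e$ is 1-sparse, then $\varphi_i(\sum_je_j,\sum_jje_j)=e_i$. For arbitrary $(s_0,s_1)$, at most two of the values $\varphi_i(s_0,s_1)$ are nonzero.*

*(b) Let $F=2^t$, and let $V$ be a $2t\times F$ Vandermonde matrix with distinct nodes. A circuit of $2^{O(t^2)}$ gates maps $Vv$ to $v$ for every $t$-sparse $v$.*

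*(c) For $\ell\ge2$ and $1\le s\le\ell$, there is a 0/1 matrix $H$ with $O(s\log\ell)$ rows and a circuit of $O(\ell\log^3\ell)$ gates with weights $\pm1$ that maps $(z+e,Hz)$ to $z$, for all $z\in\mathbb R^\ell$ and all $s$-sparse $e$.*

Part (a) decodes the weighted checksums of [5]. Part (b) uses McShane's extension formula [14], and part (c) is expander decoding by medians, as in [15].

**Tiles.** An *$(\ell,g,k)$-tile* is a network whose weights are affine functions of a matrix $M\in\mathbb R^{\ell\times g}$. Every use of one of its $g$ inputs goes through a tap of its own. Its outputs are $\ell$ bundles of level $k$.

A tile has a *failure event*, determined by which of its edges and tap edges are hit. Outside this event, the outputs have values $Mx$ for all $M$, all $x$ and all erroneous weights. Its *ratio* is its number of edges, excluding taps, divided by $\ell g$.

**Lemma 3.** *There is an $(\ell_0,g_0,4)$-tile with $\ell_0\le h^{14}$, $h\le g_0\le h^{14}$, ratio $1+O(1/h)$ and failure probability at most $h^{-10}$.*

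**Lemma 4.** *Take an $(\ell,g,k)$-tile with failure probability at most $\pi$, and an integer $\kappa\ge2$. From $\kappa^2$ copies of it and $q=O(\kappa^2\ell+\kappa\ell g)$ gates of level $k+1$, one obtains a $(\kappa\ell,\kappa g,k+1)$-tile. Its failure probability is at most $\kappa^4\pi^2+qh^{-2^{k+2}}$, and the ratio increases by $O(A^k(1/g+1/\kappa))$.*

**Iteration.** In the manner of Elias's iterated codes [16], start from Lemma 3 and apply Lemma 4 with $\kappa_j=h^{j+1}$ for $j=0,1,\dots$. Tile $j$ has level $4+j$ and dimensions satisfying

$$g_j\ge h^{j+1},\qquad\ell_j,g_j\le h^{14+j(j+1)/2}.$$

For $h\ge2A$, its ratio is at most

$$1+O(1/h)+O\Big(\sum_{i\ge0}A^ih^{-i-1}\Big)=1+O(1/h).\tag{5}$$

We claim that its failure probability satisfies

$$\pi_j\le h^{-e_j},\qquad e_j=2^j+4j+9.\tag{6}$$

This holds for $j=0$. If it holds for $j$, then $\kappa_j^4\pi_j^2\le h^{-e_{j+1}-1}$. The number of new gates is $O(\ell_{j+1}g_{j+1}/h)$, so

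$$q_j\le h^{28+(j+1)(j+2)}.\tag{7}$$

For every $j\ge0$ we have $2^{j+6}\ge28+(j+1)(j+2)+e_{j+1}+1$. The second failure term in Lemma 4 is therefore also at most $h^{-e_{j+1}-1}$, which proves (6).

**Assembling the network.** Put

$$J=\lceil\log(6\log d)\rceil,\qquad k^*=4+J,\qquad T=h^{14+J(J+1)/2}.$$

Regard the sources as $k^*$-bundles by repetition. Consider a layer with an $m_1\times m_2$ matrix, including the bias column. Pad it with zeros and cover it with copies of tile $J$. Padded columns read the constant source. In each original row, add the tile outputs and apply the activation, using $\lceil m_2/g_J\rceil$ gates of level $k^*$.

Tiles that read the same columns share one set of taps. Within each tile the taps remain distinct, so (6) still holds. We need no independence between these tiles.

The edges of the layer are counted as follows.

- The tiles have at most $(1+O(1/h))(m_1+T)(m_2+T)$ edges.
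- The row sums have $O(m_1m_2/h+m_1T)$ edges.
- There are at most $m_2$ sets of $O(T^2)$ taps, and each tap has $O(T)$ edges.

Finally, attach $R$ disjoint taps down to level 0 to each output bundle, where $R$ is the least odd integer with $R\ge12\log d$. The total size is $(1+O(1/h))d+O(\nu T^3)$, which gives (1).

There are at most $d$ top-level tiles and $d$ row-sum gates. The probability that any of them fails is at most

$$2d\,h^{-2^J-9}\le h^{-8}d^{-11}.$$

Outside this event, induction over the layers shows that every output bundle has the right value, for all $\theta$, $x$ and $w'$. Each final tap is faulty with probability at most $h^{-2}=O(\delta)$, which proves (a). A majority of the taps of one output is faulty with probability at most $2^Rh^{-R}\le d^{-12}$. A union bound proves (b).

**Fixed-point weights.** Multiplication by $j\alpha$ with $|j|\le\Lambda Q$, for $\Lambda\ge2$, can be done by a fixed circuit of $O(\log\Lambda)$ gates with weights in the format. Write $j=uQ+r$ with $|u|\le\Lambda$ and $|r|\le Q$. Multiply the input by $Q\alpha$, multiply the result by $u$ using doublings and digits in $\{0,\pm1\}$, and add $r\alpha$ times the input.

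Replace Lemma 3 by the following tile, with $\ell_0=h^{13}$ and $g_0=h$. Compute each row of $Mx$ by one node with $h$ edges. These nodes, with their taps, contain faults independently with probability at most $1/h$. By Chebyshev's inequality, more than $s=2h^{12}$ of them do so with probability at most $h^{-12}$.

Using 4-gates, compute $(HM)x$ directly and apply Lemma 2(c). Each entry of $HM$ costs $O(\log h)$ gates, so $O(\ell_0\log^3h)\le h^{14}$ gates suffice. The failure probability is at most $h^{-12}+h^{-18}$, and the ratio is $1+O(h^{-1}\log^3h)$.

In merge $j$, each new gate becomes $O((j+1)\log h)$ gates. Bound (7) still holds, and all merges together add $O(h^{-1}\log h)$ to the ratio. The rest of the proof is unchanged. ∎

### B. Proof of Theorem 2

The idea is to show that a neuron reached by an error contributes nothing to any correct output, and then to count the parameters that remain.

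Fix $W$ and its weights, and run the network on random $Z$, noise $\xi$ and input $x$. Let $\mathcal A$ be the set of nodes with nonzero value, and let $I$ be the set of correct outputs. Let $k_v$ be the number of transmitted edges that enter $v$ from $\mathcal A$. Call $v$ *spoiled* if one of these $k_v$ edges is hit.

The values that feed $v$ do not depend on the edges entering $v$. Therefore

$$\Pr(v\text{ is not spoiled}\mid k_v)=(1-\delta)^{k_v}.\tag{8}$$

**Step 1: Spoiled nodes can be deleted.** For fixed $(Z,\mathcal A)$, keep only the nodes in $\mathcal A$ and replace all activations by the identity. The node values are now polynomials $P_v(\xi,x)$, with $P_v=0$ for $v\notin\mathcal A$. At the sampled point they equal the true values, because a nonzero ReLU output equals its argument.

There are finitely many pairs $(Z,\mathcal A)$, and a nonzero polynomial vanishes only on a null set. Hence, almost surely,

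$$P_i(\xi,x)\equiv(Wx)_i\qquad\text{for all }i\in I.$$

Let $v\in\mathcal A$ be spoiled by the edge $e=(u,v)$. Let $\Gamma_{v,i}(\xi)$ be the sum, over paths in $\mathcal A$ from $v$ to output $i$, of the product of the received weights. For $i\in I$,

$$0\equiv\frac{\partial P_i}{\partial\xi_e}=P_u\,\Gamma_{v,i}.$$

The polynomial $P_u$ is nonzero at the sampled point, so $\Gamma_{v,i}\equiv0$.

Now expand $P_i$ as a sum over paths from the sources. Group the paths that meet a spoiled node by their initial segment up to the first such node $v$. Each group has the factor $\Gamma_{v,i}$ and vanishes. Thus the rows of $W$ indexed by $I$ are computed by the linear network on the unspoiled nodes of $\mathcal A$. It has no hit edge, and its number of transmitted weights is at most

$$D_1=\sum_{v\text{ unspoiled}}k_v.$$

**Step 2: Each node loses one parameter.** Suppose there are no additional error-free edges. Visit the non-output nodes of this linear network in topological order. If a node has a nonzero incoming weight, divide its incoming weights by that weight and multiply its outgoing weights by it. The outputs do not change.

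Afterwards, each non-output node with an incoming edge has one incoming weight in $\{0,1\}$. The number of other weights is at most

$$D_2=m+\sum_{v\text{ unspoiled}}(k_v-1)_+.$$

**Step 3: Counting dimensions.** Fix a subgraph, an assignment of 0 or 1 to some of its transmitted edges, and a set $I$ of outputs. The rows computed at $I$ are polynomial functions of the remaining transmitted weights. If there are fewer than $m|I|$ of these, the matrices with such rows form a null set.

There are finitely many such choices, so we may take $W$ in the given open set and outside all these null sets. For this $W$, almost surely $m|I|\le D_1$, and also $m|I|\le D_2$ when Step 2 applies. By hypothesis, $\mathbb E[m|I|]\ge d'$.

For $k\ge1$,

$$(k-1)(1-\delta)^k\le k\,e^{-1/k-\delta k}\le k\,e^{-2\sqrt\delta}.$$

With (8), this gives $d'\le\mathbb ED_2\le m+Ne^{-2\sqrt\delta}$, which is (2).

Let $N_v\ge k_v$ be the number of transmitted edges entering $v$. We have $k(1-\delta)^k\le k/(1+\delta k)$, and the right side is increasing and concave in $k$. By (8) and Jensen's inequality,

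$$d'\le\mathbb ED_1\le\sum_v\frac{N_v}{1+\delta N_v}\le\frac N{1+\delta N/U}.$$

This is (3). ∎

### C. Proof of Theorem 3

**Boolean gates from noisy weights.** Put $\rho=1-2p$ and $Q=2^{b-1}-1$. Every non-source node applies ReLU, so all values are nonnegative integers. We read a nonzero value as true.

Connect one node to another through $r$ parallel relay nodes. Send $+Q$ on the edges into the relays, and send $+Q$ on all edges out of them or $-Q$ on all of them. If the received weights are $\beta_j$ and $\gamma_j$, the connection has effective weight $\sum_j(\beta_j)_+\gamma_j$.

The terms are independent, lie in $[-Q^2,Q^2]$, and have mean $\pm\mu$, where

$$\mu=\rho(1-p)^3Q^2\ge\rho Q^2/8.$$

By Hoeffding's inequality, the sum is within $r\mu/2$ of its mean, except with probability $2e^{-r\rho^2/512}$.

Give a node a positive connection with $r$ relays from the constant 1, and a negative connection with $3r$ relays from each of two inputs. If all three estimates hold, it computes NOR on all nonnegative integer inputs. A single connection of either sign from the constant stores a bit. We thus obtain independent NOR gates and stored bits, each failing with probability at most $\zeta\le1/2$, at a cost of $O(\rho^{-2}\log(1/\zeta))$ edges.

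**The construction.** Repeat Appendix A with these elements as 0-gates and majority in place of the median. Take $h$ to be a large constant depending on $b$, and take $\zeta$ to be a constant small enough for Lemma 1 to hold with this $h$.

The base tile is a $1\times1$ multiplier made of $O_b(1)$ gates of level 4. It fails with probability at most $h^{-10}$. The later tiles have $\ell_j=g_j=h^{j(j+1)/2}\ge h^j$.

All numbers in merge $j$, including the outputs of failed tiles, are integers of $O_b((j+1)^2\log h)$ bits. Each arithmetic gate of Lemma 4 therefore becomes $O_b((j+1)^4\log^2h)$ Boolean gates. Bounds (7) and (6) remain valid. Counted in 0-gates, the ratio is

$$O_b\Big(\sum_{j\ge0}(j+1)^4A^jh^{-j}\Big)=O_b(1).$$

Each top-level addition or activation takes $O_b(\log d)=O_b(2^J)$ gates of level $k^*$. The additions cost $O_b(1)$ per weight, since $(2A)^J\le g_J$. There are $O_b(d\log d)$ top-level gates, each faulty with probability at most $h^{-32\cdot2^J}$. Hence all tiles and top-level gates succeed, except with probability $d^{-11}$.

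Read out each output bit by computing the recursive majority of its bundle with NOR gates for which $\zeta=d^{-C'_b}$. For large $C'_b$, this adds at most $d^{-11}$ to the failure probability. It costs $\nu\rho^{-2}(\log d)^{O(1)}$ edges, up to a factor depending on $b$. Padding and taps are counted as before, which gives the stated size.

**Optimality.** Take one $m\times m$ layer with uniformly random weights in $\{0,1\}$ and an activation that distinguishes 0 from 1. Its values on the unit vectors determine $m^2$ bits. If the received network is correct with probability at least $1/2$, Fano's inequality gives

$$Nb\,(1-H_2(p))\ge m^2/2-1,$$

where $H_2$ is the binary entropy. Since $1-H_2(p)\le(1-2p)^2$, the claim follows. ∎

### D. Proof of Lemmas

**1) Proof of Lemma 1.** The size bounds follow by induction. So does correctness, because a triple with two correct values has the correct median.

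Put $\eta=6a^2\delta\le h^{-2}$, and let $\beta_k$ be the largest fault probability of a $k$-gate. Then $\beta_0\le2\delta$. The three copies in a $(k+1)$-gate have disjoint edges, so $\beta_{k+1}\le3(a\beta_k)^2$. Hence $\beta_k\le\eta^{2^k}/(3a^2)$.

A tap to level $k$ is faulty with probability at most $a\sum_{j\ge k}\beta_j\le2\eta^{2^k}/(3a)$. Union bounds give both probability claims. ∎

**2) Proof of Lemma 2.** (a) If $e$ has the value $c$ at position $j$ and is zero elsewhere, then $s_0=c$ and $|s_1-is_0|=|j-i||c|$. This gives the first claim. In general, $\varphi_i\ne0$ requires $|s_1-is_0|<|s_0|$, which holds for at most two integers $i$.

(b) Any $2t$ columns of $V$ are independent. So there is a constant $\Lambda$ with $\|v\|_\infty\le\Lambda\|Vv\|_1$ for all $2t$-sparse $v$. For each set $S$ of $t$ coordinates, choose a linear map $\Pi_S$ with values supported on $S$, such that $\Pi_SVv=v$ whenever $v$ is supported on $S$. Define

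$$\psi_i(y)=\min_S\big\{(\Pi_Sy)_i+\Lambda\|y-V\Pi_Sy\|_1\big\}.$$

Let $y=Vv$ with $v$ being $t$-sparse. Each vector $v-\Pi_Sy$ is $2t$-sparse, so every term in the minimum is at least $v_i$. Equality holds when $S$ contains the support of $v$. Computing all $\psi_i$ takes $O(F^{t+1}t^2)=2^{O(t^2)}$ gates.

(c) Let $D$ be the least odd integer with $D\ge\log\ell+2$. Form $D$ groups of $2^{33}s$ checks, and join each coordinate to one independent uniform check in each group.

For a set of $r\le2s$ coordinates, each of its $Dr$ choices repeats an earlier one with conditional probability at most $2^{-32}$. It has at least $Dr/16$ repeats with probability at most $2^{Dr}2^{-2Dr}$. Since $\sum_{r\ge1}\ell^r2^{-Dr}<1$, there is a graph in which every such set has at least $15Dr/16$ neighbors. Let $H$ be its adjacency matrix. At most $Dr/8$ edges of such a set end at checks that have two or more neighbors in the set.

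Given $y=z+e$, compute $He=Hy-Hz$. Subtract from each $y_i$ the median of $He$ over its $D$ checks. Let $S$ be the support of $e$, with $1\le|S|\le s$. Coordinate $i$ is now correct unless more than half of its checks meet $S\setminus\{i\}$.

Suppose that $\lfloor|S|/2\rfloor+1$ coordinates had this property. Their union with $S$ would have at most $2|S|$ elements and more than $D|S|/4$ edges into shared checks. This contradicts the previous paragraph.

The step therefore at least halves the number of errors, and it leaves a correct vector unchanged. It takes $O(\ell D^2)$ gates, and $\lfloor\log s\rfloor+1$ steps remove all errors. ∎

**3) Proof of Lemma 3.** Applying Lemma 2(c) directly would lose logarithmic factors. We first remove most errors at constant cost per partial sum.

*First stage.* Put

$$t=\lfloor(\log h)^{1/3}\rfloor,\qquad F=2^t,\qquad u=\Big\lfloor\frac{th}{12F}\Big\rfloor,\qquad B=Fu.$$

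Then $th/24\le B\le th/12$ and $2^{O(t^2)}=h^{o(1)}$. Moreover, $F$ grows faster than any power of $\log h$.

A *block* handles a $B\times h$ matrix $M$. Split its rows into $F$ buckets of size $u$. For $y\in\mathbb R^B$, define $S_0y,S_1y\in\mathbb R^F$ by

$$(S_0y)_\beta=\sum_{i=1}^uy_{\beta,i},\qquad(S_1y)_\beta=\sum_{i=1}^ui\,y_{\beta,i}.$$

The block has $B$ *data nodes* for $Mx$, and $4t$ *parity nodes* for $VS_0Mx$ and $VS_1Mx$. Each is a single node with $h$ incoming edges. Together with its taps, each is faulty with probability at most $1/h$, independently of the others.

Let $y=Mx+e$ be the values of the data nodes. The following steps use 0-gates.

1. Compute $VS_0y$ and $VS_1y$, and subtract the parity values.
2. Apply Lemma 2(b) to both results. This gives two nodes $(s_0,s_1)$ for each bucket.
3. Output $y_{\beta,i}-\varphi_i(s_0,s_1)$, using separate gates for each $(\beta,i)$.

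These steps take $O(B)$ gates. The block has $Bh+4th+O(B)=Bh(1+O(1/h))$ edges.

Let $X_\beta$ count the faulty data nodes in bucket $\beta$, and put $X=\sum_\beta X_\beta$. Let $X'$ count the faulty parity nodes and gates, so that $\mathbb EX'=O(t/h)$. Let $\mathcal E$ be the event that $X>t$ or $X'>0$. Then

$$\Pr(\mathcal E)\le\binom Bt h^{-t}+O(t/h)\le(e/12)^t+O(t/h)\le2F^{-2}.$$

Outside $\mathcal E$, step 2 recovers both sums of the error in every bucket. By Lemma 2(a), buckets with $X_\beta\le1$ are then correct. Any other bucket has at most $X_\beta+2\le2X_\beta(X_\beta-1)$ wrong outputs.

On $\mathcal E$, an output can be wrong only if its data node is faulty, one of its own gates in step 3 is faulty, or $\varphi_i(s_0,s_1)\ne0$. The last case occurs at most twice in each bucket, whatever the values of $s_0$ and $s_1$.

In all cases, the number of wrong outputs is at most

$$Y=\min\Big\{B,\ 2\sum_\beta X_\beta(X_\beta-1)+(X+2F)\mathbf 1_{\mathcal E}+X'\Big\}.$$

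The positions of these errors may depend on $x$ and on the erroneous weights, but $Y$ depends only on $Z$. Using $\mathbb EX^2\le t^2$ and the Cauchy–Schwarz inequality,

$$\mathbb EY\le2F(u/h)^2+\sqrt2\,t/F+4/F+O(t/h)=O(t^2/F).\tag{9}$$

*Second stage.* Put

$$L=\lceil\log^3h\rceil,\qquad\ell_0=Bh^{12},\qquad g_0=Lh,\qquad s=\Big\lceil\frac{\ell_0}{Lh}\Big\rceil.$$

Now let $M$ be an $\ell_0\times g_0$ matrix, and cover it with $Lh^{12}$ disjoint blocks. Using 4-gates, add the $L$ block outputs in each row, compute $(HM)x$ directly from the inputs, and apply Lemma 2(c). The number of 4-gates is

$$O\big(L\ell_0+sg_0\log h+\ell_0\log^3h\big)=O(\ell_0g_0/h),$$

so the ratio is $1+O(1/h)$. This number is at most $h^{14}$, so one of these gates or their taps is faulty with probability at most $h^{-18}$.

If none is faulty, the tile is correct whenever the sum $\Sigma$ of the variables $Y$ over all blocks is at most $s$. By (9), $\mathbb E\Sigma/s=O(L^2t/F)$, which is at most $1/2$ for large $h$. The summands are independent and lie in $[0,B]$, so $\operatorname{Var}\Sigma\le B\,\mathbb E\Sigma$. Chebyshev's inequality gives

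$$\Pr(\Sigma>s)\le2B/s\le2Lh^{-11}.$$

The total failure probability is at most $h^{-10}$. ∎

**4) Proof of Lemma 4.** Cut $M$ into a $\kappa\times\kappa$ array of submatrices, and give each a disjoint copy of the tile. Index the entries of $z=Mx$ by the block row $j\le\kappa$ and the position $i\le\ell$. Add the $\kappa$ tile outputs for each $(j,i)$ to obtain $y_{j,i}$.

For each $i$, the checksums $\sum_jz_{j,i}$ and $\sum_jjz_{j,i}$ are linear forms in the $\kappa g$ inputs. Compute them directly, and subtract them from the corresponding sums of $y$ to obtain $(s_0,s_1)$. Output $y_{j,i}-\varphi_j(s_0,s_1)$.

This takes $q=O(\kappa^2\ell+\kappa\ell g)$ gates of level $k+1$. Multiplying by $2A^{k+1}$ and dividing by $\kappa^2\ell g$ gives the increase in the ratio.

If at most one copy fails and no new gate or tap is faulty, then at most one block row of $y$ is wrong. Lemma 2(a) corrects it. The copies have disjoint edges and taps, so two or more fail with probability at most $\kappa^4\pi^2$. Lemma 1 bounds the remaining probability by $qh^{-2^{k+2}}$. ∎

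## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] L. Qu, S. Song, C.-Y. Tsui, and Y. Mao, "How robust is federated learning to communication error? A comparison study between uplink and downlink channels," arXiv:2310.16652, 2023.

[3] E. M. El Mhamdi and R. Guerraoui, "When neurons fail," arXiv:1706.08884, 2017.

[4] A. T. L. Bacellar et al., "From arithmetic to logic: The resilience of logic and lookup-based neural networks under parameter bit-flips," arXiv:2603.22770, 2026.

[5] J.-Y. Jou and J. A. Abraham, "Fault-tolerant matrix arithmetic and signal processing on highly concurrent computing structures," *Proc. IEEE*, vol. 74, 1986.

[6] S. Dutta, Z. Bai, T. M. Low, and P. Grover, "CodeNet: Training large scale neural networks in presence of soft-errors," arXiv:1903.01042, 2019.

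[7] Z. Lu, M. Cho, Q. Jin, and W. Xu, "Repair brain damage: Real-numbered error correction code for neural network," arXiv:2602.00076, 2026.

[8] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

[9] N. Pippenger, "On networks of noisy gates," in *Proc. FOCS*, 1985.

[10] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang, "Fault-tolerant neural networks from biological error correction codes," arXiv:2202.12887, 2022.

[11] Y. Yang, P. Grover, and S. Kar, "Computing linear transformations with unreliable components," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] D. Uhlig, "Reliable networks from unreliable gates with almost minimal complexity," in *Proc. Fundamentals of Computation Theory*, 1987.

[13] G. Kol and R. Raz, "Interactive channel capacity," in *Proc. STOC*, 2013.

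[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[15] R. Berinde, P. Indyk, and M. Ružić, "Practical near-optimal sparse recovery in the L1 norm," in *Proc. Allerton Conf.*, 2008.

[16] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.
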